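\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Awalk}{\cA_{\textit{rnd-wlk}}}
\newcommand{\Asample}{\cA_{\textit{smpl-wlk}}}

\title{Swapping to Hide: A Short Proof of Privacy Amplification\\ via Random Walks in a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{network shuffle model}, locally randomized reports are anonymized by random walks among the clients. Wu, Ohrimenko and Wirth (2022) showed that these walks amplify privacy as well as a trusted shuffler does. Their proof is a reduction to the shuffling theorem of Feldman, McMillan and Talwar (2021), which carries most of the difficulty.

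We give a short, self-contained proof that uses no amplification theorem and no decomposition into clones or blankets. Reweighting one client's report by a likelihood ratio turns two neighboring datasets into two datasets that differ by a swap, which the walks conceal. Averaged over the choice of that client, the weights are close to~$1$, and the theorem follows from one Chernoff bound. The proof recovers the full statement, including its constants. For $(\eps_0,\delta_0)$-local randomizers it also lowers the additive privacy parameter from $\delta+\Theta(n\delta_0)$ to $\delta+6\delta_0$. The bound for subsampled clients follows by changing one variance.
\end{abstract}

\section{Introduction}

Statistics computed from personal data should reveal little about any one person. Differential privacy~\cite{DMNS06} makes this requirement precise. In its \emph{central} model, a trusted curator sees the raw data and adds noise to the result. In its \emph{local} model~\cite{KLNRS11}, the clients add the noise themselves, which removes the need for trust at a large cost in accuracy.

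\paragraph*{Shuffle models}
Hiding who sent which report recovers much of this cost~\cite{EFMRTT19,CSUZZ19,BBGN19}. Feldman, McMillan and Talwar~\cite{FMT21} proved that uniformly permuting $n$ reports, each $\eps_0$-differentially private, gives an $(\eps,\delta)$-differentially private output with
\begin{equation}\label{eq:rate}
\eps=O\Big((1-e^{-\eps_0})\sqrt{e^{\eps_0}\ln(1/\delta)/n}\Big).
\end{equation}
Liew et al.~\cite{Liew22} replaced the trusted shuffler by random walks on the clients' communication graph. Wu, Ohrimenko and Wirth~\cite{WOW22} then established~\eqref{eq:rate} for that protocol on every connected non-bipartite graph.

Written out in full, the proof of their theorem has many stages. The $n$ finite walks are compared with infinite walks, which are a post-processing of a uniform shuffle. The analysis of~\cite{FMT21} then takes over. It splits each report distribution into ``clones'' and a remainder, simulates the shuffle from two counts, and bounds the divergence between the resulting mixtures of binomials. The factor $1-e^{-\eps_0}$ requires a further reduction to randomized response~\cite{KOV15} and advanced joint convexity~\cite{BBG18}. Approximate randomizers are handled by a reduction to pure ones, at a cost of order $n\delta_0$.

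\begin{quote}
\textbf{Research Question:} \emph{Does the amplification theorem for network shuffling, with its constants, have a direct proof that avoids these reductions?}
\end{quote}

\noindent\textbf{Our Contributions.}
We give such a proof. To see the idea, take a pure randomizer and a uniform shuffle. Let client~$1$ have report density $\mu_1$ or $\mu_1'$ under two neighboring datasets, with corresponding expectations $\E$ and $\E'$. Let client $i\ge2$ have report $Y_i$ with density $\mu_i$. For every event $Z$ about the shuffled reports,
\begin{equation}\label{eq:idea}
\E\Big[\mathbf 1_Z\cdot\frac{\mu_1'(Y_i)}{\mu_i(Y_i)}\Big]
=\E'\Big[\mathbf 1_Z\cdot\frac{\mu_1(Y_i)}{\mu_i(Y_i)}\Big].
\end{equation}
Indeed, both sides are the probability of $Z$ when one of the clients $1,i$ draws from $\mu_1$ and the other from $\mu_1'$. Now average over $i$. On each side the weights are independent, with mean $1$ and variance at most $(1-e^{-\eps_0})^2e^{\eps_0}$. Their average therefore differs from $1$ by about the quantity~\eqref{eq:rate}, and $Z$ has nearly the same probability under the two datasets.

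The complete proof adds little to this. A swap involves only two walks, so finite walks change~\eqref{eq:idea} by a factor close to $1$. For approximate randomizers we clip the ratios. This costs $O(\delta_0)$ for each $i$, and since we average over $i$, it costs $O(\delta_0)$ in total. We obtain a strengthening of the main theorem of~\cite{WOW22}, and with the same argument, of its subsampling theorem. Every ingredient is proved below.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:prelim} records two standard estimates, whose proofs are in the appendix. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:sub} treats subsampling, and Section~\ref{sec:related} discusses earlier work.

\section{Model Description}\label{sec:model}

Each of $n$ clients holds a datum $x_u\in\cX$. We write $x_{1:n}=(x_1,\dots,x_n)$ and $s_+=\max\{s,0\}$. All events and functions are measurable.

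\medskip
\noindent\textbf{Differential Privacy.}
Two datasets are \emph{neighboring} if they agree outside one coordinate.

\begin{definition}[Private Algorithm and Local Randomizer~\cite{DR14}]
An algorithm $\cA$ on $\cX^n$ is $(\eps,\delta)$-differentially private if
\[
\Pr[\cA(x_{1:n})\in Z]\le e^\eps\Pr[\cA(x'_{1:n})\in Z]+\delta
\]
for every event $Z$ and all neighboring $x_{1:n},x'_{1:n}$. An $(\eps_0,\delta_0)$-local randomizer is an $(\eps_0,\delta_0)$-differentially private algorithm $\cR:\cX\to\cY$ on datasets of size one.
\end{definition}

Throughout, $\eps_0>0$, $\delta_0\ge0$ and $\delta\in(0,1]$, and we abbreviate
\[
K\doteq e^{\eps_0},\qquad L\doteq\ln(2/\delta).
\]

\noindent\textbf{Network Shuffling Model.}
The clients are the vertices of a connected, non-bipartite, undirected graph $G=([n],E)$. The protocol $\Awalk$ of~\cite{Liew22,WOW22} has three steps, with all random choices independent.
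\begin{enumerate}
\item Client $u$ draws a report $y_u$ from $\cR(x_u)$.
\item The report $y_u$ leaves $u$ and takes $T$ steps, each to a uniformly random neighbor.
\item Client $v$ sends the curator the multiset $S_v$ of reports that ended at $v$.
\end{enumerate}
The curator may know $G$, but observes only the output $(S_1,\dots,S_n)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Concentration}

We use the following form of the Chernoff bound, proved in Appendix~\ref{app:conc}.

\begin{fact}[Tail of an Average]\label{fact:tail}
Let $X_2,\dots,X_n$ be independent, with $\E X_i=0$, $|X_i|\le1$ and $\E X_i^2\le\sigma^2\le1$, and let $\bar X$ be their average. If $\lambda\doteq\sqrt{L/(n\sigma^2)}\le1/4$, then
\[
\E\,(\bar X-2\lambda\sigma^2)_+\le\sigma^2\delta/8 .
\]
\end{fact}

\subsection{Random Walk}

Let $\mathbf A$ be the adjacency matrix of $G$, and $\mathbf D$ the diagonal matrix of its degrees $d_u$. The transition matrix $\mathbf P=\mathbf A\mathbf D^{-1}$ has real eigenvalues $1=\alpha_1\ge\dots\ge\alpha_n$ and stationary distribution $\pi_u=d_u/(2|E|)$. The \emph{spectral gap} is $\alpha\doteq\min\{1-\alpha_2,1-|\alpha_n|\}\in(0,1]$. Let $w_u(v)$ be the probability that a $T$-step walk from $u$ ends at $v$. The usual spectral estimate~\cite[Chapter~12]{LP17}, proved in Appendix~\ref{app:walk}, reads as follows.

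\begin{fact}[Convergence]\label{fact:mix}
For all $u,v\in[n]$, we have $|w_u(v)/\pi_v-1|\le n^2e^{-\alpha T}$.
\end{fact}

\section{Privacy Amplification of Network Shuffle}\label{sec:main}

\begin{theorem}[Privacy Amplification by $\Awalk$]\label{thm:main}
Let $\cR$ be an $(\eps_0,\delta_0)$-local randomizer. Suppose that $\eps_0\le\ln\frac{n}{16\ln(2/\delta)}$ and $T\ge(1/\alpha)\ln(6n^3/\eps_0)$. Then $\Awalk$ is $(\eps,\ \delta+6\delta_0)$-differentially private, where
\[
\eps=\frac{\eps_0}{n}+\ln\left(1+\frac{e^{\eps_0}-1}{e^{\eps_0}+1}\cdot\frac{8\sqrt{e^{\eps_0}\ln(2/\delta)}}{\sqrt n}\right).
\]
\end{theorem}

Under the same condition on $\eps_0$, Theorem~4.1 of~\cite{WOW22} takes $T=(1/\alpha)\ln(n^{4.5}/\eps_0)$ and asserts $(\eps,e^{\eps_0/(2n)}\delta')$-differential privacy with
\begin{align*}
\eps&\le\frac{\eps_0}{n}+\ln\left(1+\frac{e^{\eps_0}-1}{e^{\eps_0}+1}\left(\frac{8\sqrt{e^{\eps_0}\ln(4/\delta)}}{\sqrt n}+\frac{8e^{\eps_0}}{n}\right)\right),\\
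\delta'&=\delta+(e^\eps+1)(1+e^{-\eps_0}/2)\,n\delta_0 .
\end{align*}
The condition on $\eps_0$ forces $n\ge16\ln2>11$. Hence their $T$, rounded either way, meets our requirement, and $\delta'\ge\delta+6\delta_0$. Theorem~\ref{thm:main} thus contains their theorem.

The proof has two steps. Section~\ref{sec:swap} shows that any procedure that conceals a swap of two reports amplifies privacy. Section~\ref{sec:finite} checks that the walks conceal a swap.

\subsection{Swapping Two Reports}\label{sec:swap}

\noindent\textbf{Basic Building Block.}
We need weights that make a report on $x$ count as a report on $x'$. When $\delta_0=0$, the likelihood ratio does this. In general we clip it, as in the familiar conversions from approximate to pure privacy (see~\cite[Lemma~3.17]{DR14} and~\cite{FMT21}).

\begin{lemma}[Weights]\label{lem:weights}
Let $\cR$ be an $(\eps_0,\delta_0)$-local randomizer, let $x,x'\in\cX$, and let $Y\sim\cR(x)$ and $Y'\sim\cR(x')$. There is a function $r=r_{x\to x'}:\cY\to[1/K,K]$ such that $r(Y)$ has mean $1$ and variance at most $(K-1)^2/K$, and
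\begin{equation}\label{eq:weights}
\big|\,\E[g(Y)\,r(Y)]-\E[g(Y')]\,\big|\le\delta_0\qquad\text{for every }g:\cY\to[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu,\mu'$ be the densities of $Y,Y'$ with respect to the sum of their laws. Privacy of $\cR$ gives $\int(\mu'-K\mu)_+\le\delta_0$ and $\int(\mu-K\mu')_+\le\delta_0$. Let $r$ be $c+\mu'/\mu$ clipped to $[1/K,K]$, reading the quotient as $0$ where $\mu=0$. As the constant $c$ runs from $-\infty$ to $\infty$, the integral $\int r\mu$ moves continuously from $1/K$ to $K$. Fix $c$ so that it equals $1$.
\begin{itemize}
\item If $c\ge0$, then $r\mu\ge\min\{\mu',K\mu\}$, so $\int(\mu'-r\mu)_+\le\delta_0$.
\item If $c<0$, then $r\mu\le\max\{\mu',\mu/K\}$, so $\int(r\mu-\mu')_+\le\delta_0$.
\end{itemize}
Both integrals equal the total variation distance between the probability densities $r\mu$ and $\mu'$, so~\eqref{eq:weights} holds. Expanding $\E[(K-r(Y))(r(Y)-1/K)]\ge0$ bounds the variance by $(K-1)(1-1/K)$; this is the Bhatia--Davis inequality~\cite{BD00}.
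\end{proof}

\noindent\textbf{Averaging over Swaps.}
Call a randomized map $\cM$ on $\cY^n$ \emph{$\gamma$-swap-stable} if exchanging two coordinates of its input multiplies the probability of any event by at most $e^\gamma$. A uniform shuffler is $0$-swap-stable. The condition is borrowed from differentially oblivious shuffling~\cite{ZS22}.

\begin{theorem}[Privacy Amplification by Swapping]\label{thm:swap}
Let $\cR$ be an $(\eps_0,\delta_0)$-local randomizer with $\lambda\doteq\sqrt{KL/n}\le1/4$, and let $\cM$ be $\gamma$-swap-stable with $0\le\gamma\le\ln2$. Then $x_{1:n}\mapsto\cM(\cR(x_1),\dots,\cR(x_n))$ is $(\eps,\ \delta+6\delta_0)$-differentially private, where
\[
\eps=\gamma+\ln\Big(1+8\lambda\,\frac{K-1}{K+1}\Big).
\]
\end{theorem}

\begin{proof}
Number the clients so that the neighboring datasets are $(x_1,x_2,\dots,x_n)$ and $(x_1',x_2,\dots,x_n)$. Draw $Y_1'\sim\cR(x_1')$ and $Y_i\sim\cR(x_i)$, $i\in[n]$, independently. Fix an event $Z$, let $f(y_{1:n})=\Pr[\cM(y_{1:n})\in Z]$, and put
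\[
F=f(Y_1,Y_2,\dots,Y_n),\qquad F'=f(Y_1',Y_2,\dots,Y_n).
\]
We must show that $\E F\le e^\eps\,\E F'+\delta+6\delta_0$.

\emph{Swap.} For $i\ge2$, let $a_i=r_{x_i\to x_1'}(Y_i)$ and $b_i=r_{x_i\to x_1}(Y_i)$. Displaying only the arguments of $f$ in positions $1$ and $i$, we have
\begin{equation}\label{eq:swap}
\E[Fa_i]-\delta_0\ \le\ \E f(Y_1,Y_1')\ \le\ e^\gamma\,\E f(Y_1',Y_1)\ \le\ e^\gamma\big(\E[F'b_i]+\delta_0\big).
\end{equation}
The middle inequality is swap-stability. The outer two are~\eqref{eq:weights}, applied in position $i$ with the other arguments held fixed.

\emph{Average.} Let $\bar a$ and $\bar b$ be the averages of the $a_i$ and of the $b_i$, and let $t=2\lambda(1-1/K)$. By Lemma~\ref{lem:weights}, each of the families $(1-a_i)/(K-1)$ and $(b_i-1)/(K-1)$ satisfies the hypotheses of Fact~\ref{fact:tail} with $\sigma^2=1/K$. So $\E(1-\bar a-t)_+$ and $\E(\bar b-1-t)_+$ are both at most $(K-1)\sigma^2\delta/8\le\delta/8$. Since $F,F'\in[0,1]$, it follows that
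\[
\E[F\bar a]\ge(1-t)\,\E F-\delta/8,\qquad \E[F'\bar b]\le(1+t)\,\E F'+\delta/8 .
\]
Averaging~\eqref{eq:swap} over $i$ therefore gives
\begin{equation}\label{eq:final}
(1-t)\,\E F\le e^\gamma(1+t)\,\E F'+(1+e^\gamma)(\delta/8+\delta_0).
\end{equation}
Finally, $\lambda\le1/4$ implies $1-t\ge(1+1/K)/2$. Hence
\[
\frac{1+t}{1-t}=1+\frac{2t}{1-t}\le1+8\lambda\,\frac{K-1}{K+1}
\qquad\text{and}\qquad\frac{1+e^\gamma}{1-t}\le6 .
\]
Dividing~\eqref{eq:final} by $1-t$ proves the theorem.
\end{proof}

\subsection{Finite-Step Random Walk}\label{sec:finite}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The condition on $\eps_0$ says exactly that $\sqrt{KL/n}\le1/4$. It also gives $\gamma\doteq\eps_0/n\le(\ln n)/n\le\ln2$. By Theorem~\ref{thm:swap}, it suffices to show that the map $\cM$ from the reports $y_{1:n}$ to the output $(S_1,\dots,S_n)$ is $\gamma$-swap-stable.

By Fact~\ref{fact:mix} and the choice of $T$, we have $|w_u(v)/\pi_v-1|\le\gamma/6$. Thus
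\[
\frac{w_u(v)}{w_{u'}(v)}\le\frac{1+\gamma/6}{1-\gamma/6}\le e^{\gamma/2}\qquad\text{for all }u,u',v\in[n].
\]
Now $\Pr[\cM(y_{1:n})\in Z]$ is the sum of $\prod_u w_u(v_u)$ over the tuples of endpoints $v_{1:n}$ that produce an output in $Z$. Exchange two reports $y_i,y_j$, and in each tuple exchange $v_i,v_j$ as well. The output is unchanged. Only two factors of the product change, each by a ratio of at most $e^{\gamma/2}$. So the sum grows by a factor of at most $e^\gamma$.
\end{proof}

\section{Subsampling and Shuffling}\label{sec:sub}

In the protocol $\Asample$ of~\cite{WOW22}, each client independently sends its report on a walk with probability $p\in(0,1]$, and otherwise discards it. The rest of $\Awalk$ is unchanged.

\begin{theorem}[Privacy Amplification by $\Asample$]\label{thm:sub}
Let $\cR$ be an $(\eps_0,\delta_0)$-local randomizer. Suppose that $\eps_0\le\ln\frac{pn}{16\ln(2/\delta)}$ and $T\ge(1/\alpha)\ln(6n^3/\eps_0)$. Then $\Asample$ is $(\eps,\ p(\delta+6\delta_0))$-differentially private, where
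\[
\eps=\frac{\eps_0}{n}+\ln\left(1+\frac{e^{\eps_0}-1}{e^{\eps_0}+1}\cdot\frac{8\sqrt{p\,e^{\eps_0}\ln(2/\delta)}}{\sqrt n}\right).
\]
\end{theorem}

\begin{proof}
Represent a discarded report by a new symbol $\bot$, which walks like any other report and is deleted from the output. As in Section~\ref{sec:finite}, the map from reports to output is $\gamma$-swap-stable with $\gamma=\eps_0/n\le\ln2$. Extend the weights of Lemma~\ref{lem:weights} by $r(\bot)=1$. For the subsampled reports, the mean of the weight is still $1$, while its variance and the error in~\eqref{eq:weights} are multiplied by $p$.

Now follow the proof of Theorem~\ref{thm:swap} with $\sigma^2=p/K$, $\lambda=\sqrt{KL/(pn)}\le1/4$ and $t=2p\lambda(1-1/K)$. Fact~\ref{fact:tail} bounds both tails by $p\delta/8$, so~\eqref{eq:final} holds with its last term multiplied by $p$. We still have $1-t\ge(1+1/K)/2$, and hence $(1+t)/(1-t)\le1+8p\lambda(K-1)/(K+1)$. Since $p\lambda=\sqrt{pKL/n}$, dividing by $1-t$ gives the claim.
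\end{proof}

\noindent\textbf{Comparison with Previous Approach.}
The proof of~\cite[Theorem~5.1]{WOW22} conditions on the number of sampled clients, applies amplification by sampling without replacement~\cite{BBG18}, and controls the fluctuation of that number. The fluctuation then enters both the hypothesis and the bound. Theorem~\ref{thm:sub} implies their result and has no such terms.

\section{Related Works}\label{sec:related}

\noindent\textbf{Shuffle Model.}
The first amplification bounds are due to Erlingsson et al.~\cite{EFMRTT19} and Cheu et al.~\cite{CSUZZ19}. The former already swap the differing datum with a randomly chosen one, and analyze the result by subsampling and composition. The closest precursor of our computation is the privacy blanket of Balle et al.~\cite{BBGN19}. They extract a component common to all report distributions and condition on the clients who draw from it. They then bound the divergence by the expected positive part of a sum of differences of likelihood ratios, to which they apply concentration inequalities. Their general bound grows as $e^{\eps_0}$, whereas the clones of~\cite{FMT21} give the optimal $e^{\eps_0/2}$. Averages of likelihood ratios also describe the shuffled output exactly when all the other clients hold the same datum; see~\cite{GDDSK21,SCW25}.

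Later analyses refine these two decompositions~\cite{FMT23,Wang23,SCW25,TL26}. They aim at tight numerical or randomizer-specific bounds, and~\cite{FMT21} also covers adaptively chosen randomizers. The theorem of~\cite{WOW22} involves neither, and we do not pursue them. What is new here, to our knowledge, is the use of~\eqref{eq:idea}, in which each client is reweighted against its \emph{own} distribution. No common component is then needed, and the clipping errors are averaged instead of summed.

\medskip
\noindent\textbf{Imperfect Shufflers.}
Zhou and Shi~\cite{ZS22}, and Zhou et al.~\cite{ZSCM23}, proved that shufflers which conceal swaps only up to differential privacy achieve the rate~\eqref{eq:rate} for pure randomizers, up to an additive loss. Ghazi et al.~\cite{GKMNZ23} applied this to imperfect shufflers. The principle expressed by Theorem~\ref{thm:swap} is therefore due to~\cite{ZS22,ZSCM23}. Our contribution to it is the short proof, with the stated constants and dependence on $\delta_0$.

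\begin{thebibliography}{99}

\bibitem{WOW22} H. Wu, O. Ohrimenko and A. Wirth. Walking to hide: Privacy amplification via random message exchanges in network. arXiv:2206.09519, 2022.

\bibitem{FMT21} V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In \emph{FOCS}, 2021. arXiv:2012.12803.

\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{KLNRS11} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3), 2011.

\bibitem{EFMRTT19} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In \emph{SODA}, 2019.

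\bibitem{CSUZZ19} A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.

\bibitem{BBGN19} B. Balle, J. Bell, A. Gasc\'on and K. Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019. arXiv:1903.02837.

\bibitem{Liew22} S. P. Liew, T. Takahashi, S. Takagi, F. Kato, Y. Cao and M. Yoshikawa. Network shuffling: Privacy amplification via random walks. In \emph{SIGMOD}, 2022. arXiv:2204.03919.

\bibitem{KOV15} P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. In \emph{ICML}, 2015.

\bibitem{BBG18} B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.

\bibitem{DR14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

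\bibitem{LP17} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.

\bibitem{BD00} R. Bhatia and C. Davis. A better bound on the variance. \emph{American Mathematical Monthly}, 107(4), 2000.

\bibitem{ZS22} M. Zhou and E. Shi. The power of the differentially oblivious shuffle in distributed privacy mechanisms. Cryptology ePrint Archive, Paper 2022/177.

\bibitem{GDDSK21} A. M. Girgis, D. Data, S. Diggavi, A. T. Suresh and P. Kairouz. On the R\'enyi differential privacy of the shuffle model. In \emph{CCS}, 2021.

\bibitem{SCW25} P. Su, H. Cheng and P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. arXiv:2504.07414, 2025.

\bibitem{FMT23} V. Feldman, A. McMillan and K. Talwar. Stronger privacy amplification by shuffling for R\'enyi and approximate differential privacy. In \emph{SODA}, 2023. With errata, arXiv:2208.04591.

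\bibitem{Wang23} S. Wang et al. Privacy amplification via shuffling: Unified, simplified, and tightened. arXiv:2304.05007, 2023.

\bibitem{TL26} S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

\bibitem{ZSCM23} M. Zhou, E. Shi, T-H. H. Chan and S. Maimon. A theory of composition for differential obliviousness. In \emph{EUROCRYPT}, 2023.

\bibitem{GKMNZ23} B. Ghazi, R. Kumar, P. Manurangsi, J. Nelson and S. Zhou. Differentially private aggregation via imperfect shuffling. arXiv:2308.14733, 2023.

\end{thebibliography}

\appendix

\section{Concentration Inequality}\label{app:conc}

\begin{proof}[Proof of Fact~\ref{fact:tail}]
Let $m=n-1$ and $z=m\lambda^2\sigma^2=L-\lambda^2\sigma^2$. As $L\ge\ln2$, we have $z\ge L-1/16\ge1/2$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\E e^{\lambda X_i}\le e^{\lambda^2\sigma^2}$, so $\E e^{m\lambda\bar X}\le e^z$. Since $s_+\le e^{s-1}$ for all real $s$,
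\[
\E(\bar X-2\lambda\sigma^2)_+
=\frac{\E(m\lambda\bar X-2z)_+}{m\lambda}
\le\frac{e^{-z-1}}{m\lambda}
=\frac{\lambda\sigma^2}{z}\,e^{-z-1}
\le\frac{\sigma^2}{2}\,e^{-L-15/16}
\le\frac{\sigma^2\delta}{8}.\qedhere
\]
\end{proof}

\section{Convergence of the Random Walk}\label{app:walk}

\begin{proof}[Proof of Fact~\ref{fact:mix}]
The matrix $\mathbf N=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}=\mathbf D^{-1/2}\mathbf P\mathbf D^{1/2}$ is symmetric. It fixes the unit vector $(\sqrt{\pi_u})_{u\in[n]}$, and its other eigenvalues have absolute value at most $1-\alpha$. Hence the $(v,u)$ entry of its $T$-th power, which equals $w_u(v)\sqrt{\pi_u/\pi_v}$, is within $(1-\alpha)^T\le e^{-\alpha T}$ of $\sqrt{\pi_u\pi_v}$. Divide by $\sqrt{\pi_u\pi_v}\ge1/(2|E|)\ge1/n^2$.
\end{proof}

\end{document}
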